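# Forbidden Patterns in Functional Frames over Linear Flows: Completeness, Decidability and Their Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional frames interpret the modal-temporal language $L_{T\times W}$ over flows of time joined by partial functions. Their logics have so far been studied one functional property at a time. Over strict linear flows, we treat all *hereditary* properties together. These are the properties given by forbidden finite patterns, such as injectivity, monotonicity and constancy.

For each hereditary property we give a complete Sahlqvist axiomatisation of the logic of total functions with that property, and another for surjective partial functions. When finitely many patterns are forbidden, both logics are decidable, by a single algorithm that receives the patterns as input. Decidability can fail when totality and surjectivity are imposed together: the logic of unimodal bijections is undecidable.

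We also determine which of these frame classes are definable, and which of the logics of surjective functions, or of total injective functions, are finitely axiomatisable. In particular, neither surjectivity nor total injectivity has a finitely axiomatisable logic in $L_{T\times W}$.

## 1. Introduction

The language $L_{T\times W}$ combines the tense operators $G,H$ with an operator $\Box$ that ranges over the images of the current instant under a family of partial functions between flows [7, 8]. A property of functions determines a class of frames, and hence a logic. One then wants to know whether the class is definable, which axioms generate its logic, and whether that logic is decidable.

Burrieza [6] examines the first question for nine properties and five order types. When the number of functions is unrestricted, only totality and surjectivity are definable, and only over linear flows.

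The second question has been harder. Complete systems for total functions and for uniform domains appear in [8]. As reported in [9], however, the index-free system defining injectivity is incomplete, and the system for surjectivity considered there stays incomplete under a sequence of natural extensions. Completeness was recovered by changing the language, with indexed connectives in [9] and doubly indexed ones in [10]. These results do not tell us what the two logics are in the original language.

We address all three questions for every property specified by a class $\mathcal C$ of permitted finite patterns, closed under subpatterns. Such a class is *finitely based* if it is obtained by forbidding finitely many patterns. This covers every universal first-order condition on the graph of a function. Write $\Lambda^{tot}_{\mathcal C}$ for the logic of frames whose functions are total and have all their patterns in $\mathcal C$. Define $\Lambda^{surj}_{\mathcal C}$ likewise for surjective partial functions.

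**Main Theorem.** *Let the flows be strict linear orders.*

1. *For every pattern class $\mathcal C$, the logics $\Lambda^{tot}_{\mathcal C}$ and $\Lambda^{surj}_{\mathcal C}$ have explicit Sahlqvist axiomatisations.*
2. *Both logics are decidable for every finitely based $\mathcal C$, uniformly in the forbidden patterns.*
3. *For some finitely based $\mathcal C$, the logic of functions that are both total and surjective, with patterns in $\mathcal C$, is undecidable.*
4. *$\Lambda^{surj}_{\mathcal C}$ is finitely axiomatisable if and only if the permutations in $\mathcal C$ form an almost monotone class (Definition 4.5). The same holds for $\Lambda^{tot}_{\mathcal C}$ when $\mathcal C$ contains only permutations.*

Theorem 3.2 adds the corresponding classification of definability. Item 4 explains the earlier difficulties: in the original language, no finite set of further axioms repairs the systems for surjections or for total injections.

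The closest work outside the functional tradition concerns products of modal logics. Total strictly increasing functions give an expanding product of $\mathbf K$ with linear tense logic, and order isomorphisms give the ordinary product. Decision procedures for products of this kind, based on quasimodels and monadic second-order logic, are developed in [12]. Hampson, Kikot, Kurucz and Marcelino [13] obtain non-finite axiomatisability and infinite Sahlqvist axiomatisations for products with the logic of difference. In those settings the passage between flows preserves their structure. Here it may rearrange a flow in any way that $\mathcal C$ allows.

Our completeness proof uses chronicles, as in [5]. For decidability we describe a flow by its set of finite subwords, using the representation of such sets in [1]. Whether one flow can be mapped into another, up to elementary extension, is then decided by the stretching argument of Ramsey [16], whose modern form is the method of canonical functions [4]. Finite axiomatisability reduces to a question about local consistency, a notion from constraint satisfaction [11].

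Section 2 fixes the framework. Sections 3, 4 and 5 treat definability, completeness and decidability. Section 6 proves undecidability, and Section 7 concludes. The combinatorial part of item 4 is proved in the Appendix.

## 2. The Language $L_{T\times W}$: Semantics, Patterns and Coloured Orders

### 2.1 Syntax and semantics

Formulas are built from propositional variables using $\bot,\to,\Diamond,F,P$. The duals of $\Diamond,F,P$ are $\Box,G,H$. The *depth* of a formula is its nesting depth of $\Diamond$; tense operators are not counted. We write $[n]=\{1,\dots,n\}$. A *map* is always total.

**Definition 2.1.** A *functional frame* consists of a nonempty family of disjoint nonempty strict linear orders $T_w$, called *flows*, and a family of partial functions $f_{ww'}\colon T_w\rightharpoonup T_{w'}$ with nonempty domains. There is at most one function for each ordered pair $(w,w')$.

Let $<$ be the union of the orders, and write $tRu$ if some function of the frame sends $t$ to $u$. The operators $F,P,\Diamond$ are interpreted by $<,>,R$. A class of functional frames is *definable* if it consists of the functional frames that validate some set of formulas.

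### 2.2 Hereditary properties

A *pattern* of length $n\ge1$ is a surjection $\pi\colon[n]\to[m]$, written $\pi(1)\cdots\pi(n)$. Injective patterns are *permutations*.

Let $f$ be a partial function between linear orders, and let $S$ be a nonempty finite subset of its domain. Numbering $S$ and $f(S)$ increasingly gives the *pattern of $f$ on $S$*. The patterns of a pattern are its *subpatterns*.

**Definition 2.2.** A *pattern class* is a nonempty set $\mathcal C$ of patterns closed under subpatterns. Its members of length $n$ form $\mathcal C_n$. A *$\mathcal C$-function* is a partial function all of whose patterns lie in $\mathcal C$, and a *$\mathcal C$-map* is a total one. The class is *finitely based* if it consists of the patterns with no subpattern in some finite set, called a *basis*.

For example, injectivity forbids $11$, monotonicity forbids $21$, antitonicity forbids $12$, and constancy forbids $12$ and $21$. The strict forms of monotonicity and antitonicity also forbid $11$.

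Let $\mathbb K_{\mathcal C}$ be the class of frames all of whose functions are $\mathcal C$-functions. Requiring in addition totality, surjectivity, or both gives $\mathbb K^{tot}_{\mathcal C}$, $\mathbb K^{surj}_{\mathcal C}$ and $\mathbb K^{ts}_{\mathcal C}$. Their logics are $\Lambda^{tot}_{\mathcal C}$, $\Lambda^{surj}_{\mathcal C}$ and $\Lambda^{ts}_{\mathcal C}$.

We treat $\mathbb K^{tot}_{\mathcal C}$ (the *total case*) and $\mathbb K^{surj}_{\mathcal C}$ (the *surjective case*) in parallel, writing $\mathbb K$ for the class at hand. Let $\mathcal C^-$ be the class of inverses of the permutations in $\mathcal C$, and put
$$
(\mathcal D,Q)=\begin{cases}(\mathcal C,\;R)&\text{in the total case,}\\(\mathcal C^-,\;R^{-1})&\text{in the surjective case.}\end{cases}
$$
A finite basis of $\mathcal C$ yields one of $\mathcal C^-$: invert its permutations, discard its other members, and add $11$.

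**Definition 2.3.** In the total case, a *link* from a linear order $A$ to a linear order $A'$ is the graph of a $\mathcal D$-map $A\to A'$. In the surjective case it is the converse of the graph of a $\mathcal D$-map $A'\to A$.

Every link is a function of the kind allowed in $\mathbb K$. Conversely, if $f$ is such a function and $f(a)=b$, then $f$ includes a link containing $(a,b)$. In the surjective case, choose one preimage of each point, taking $a$ for $b$.

### 2.3 Coloured orders

Let $\Phi$ be a set of formulas closed under subformulas. A *type* is a subset of $\Phi$ that respects the Boolean connectives. A *coloured order* is a nonempty linear order $A$ with a type $c(a)$ at each point.

A coloured order is *coherent* if, for every $F\psi\in\Phi$, we have $F\psi\in c(a)$ exactly when $\psi\in c(a')$ for some $a'>a$, and symmetrically for $P$.

A pair of types $(\gamma,\delta)$ is *compatible* if $\psi\in\delta$ implies $\Diamond\psi\in\gamma$ for all $\Diamond\psi\in\Phi$. A link between coloured orders is compatible if $(c(a),c(b))$ is compatible for each of its pairs $(a,b)$. A *demand* of $A$ is a pair $(a,\psi)$ with $\Diamond\psi\in c(a)$.

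**Definition 2.4.** A coloured order $A$ is *$0$-good* if it is coherent. It is *$(d+1)$-good* if it is coherent and, for every demand $(a,\psi)$, there are a $d$-good order $A'$, a point $b\in A'$ with $\psi\in c(b)$, and a compatible link from $A$ to $A'$ containing $(a,b)$.

**Lemma 2.5.** *A formula $\varphi\in\Phi$ of depth $d$ is satisfiable in $\mathbb K$ if and only if it belongs to the type of a point of some $d$-good order.*

*Proof.* In a model based on a frame of $\mathbb K$, colour each point by the members of $\Phi$ true there. By induction, every flow is $d$-good for every $d$.

Conversely, build a tree of flows with the given order at level $0$. For each demand of a flow at level $i<d$, attach a fresh copy of a $(d-i-1)$-good witness by its link. The resulting frame lies in $\mathbb K$. Read the valuation from the types.

We claim that, at level $i$, a formula of $\Phi$ of depth at most $d-i$ is true at $a$ exactly when it belongs to $c(a)$. This follows by induction on the formula. Coherence gives the tense cases. For $\Diamond\psi$, the attached witness gives one direction, and compatibility of all the outgoing links gives the other. ∎

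## 3. Definability of Hereditary Properties

For $j\in[n]$ put
$$
\langle\psi_1,\dots,\psi_n\rangle_j=\psi_j\wedge P(\psi_{j-1}\wedge P(\cdots P\psi_1))\wedge F(\psi_{j+1}\wedge F(\cdots F\psi_n)),
$$
omitting the second conjunct if $j=1$ and the third if $j=n$. This formula holds at $t$ when there are $t_1<\dots<t_n$ with $t_j=t$ and with $\psi_i$ true at $t_i$.

For a pattern $\pi\colon[n]\to[m]$ put
$$
\langle\psi_1,\dots,\psi_n\rangle^\pi_j=\langle\chi_1,\dots,\chi_m\rangle_{\pi(j)},\qquad\text{where }\chi_r=\bigwedge_{\pi(i)=r}\psi_i .
$$
The *axioms of index $n$* for the two cases are the following, for $j\in[n]$. An empty disjunction is $\bot$.
$$
(Tot)_{n,j}\qquad \Diamond q\wedge\langle\Box p_1,\dots,\Box p_n\rangle_j\;\to\;\Diamond\Big(q\wedge\bigvee_{\pi\in\mathcal C_n}\langle p_1,\dots,p_n\rangle^\pi_j\Big)
$$
$$
(Surj)_{n,j}\qquad \Diamond\langle p_1,\dots,p_n\rangle_j\;\to\;\bigvee_{\pi\in\mathcal C^-_n}\langle\Diamond p_1,\dots,\Diamond p_n\rangle^\pi_j
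$$
All of them are Sahlqvist formulas.

**Lemma 3.1.** *A Kripke frame with relations $<$ and $R$ validates the axioms of index $n$ if and only if it satisfies the following condition.*

> $(E_n)$ *Whenever $x_1<\dots<x_n$ and $x_jQy$, there are $\pi\colon[n]\to[m]$ in $\mathcal D$ and $y_1<\dots<y_m$ such that $y_{\pi(j)}=y$ and $x_iQy_{\pi(i)}$ for all $i$.*

*Proof.* Sufficiency follows from the truth conditions. For necessity in the total case, make $p_i$ true exactly on $R(x_i)$ and $q$ exactly at $y$, and evaluate at $x_j$. In the surjective case, make $p_i$ true exactly at $x_i$, and evaluate at $y$. ∎

**Theorem 3.2 (Definability).** *Let $\mathcal C$ be a pattern class.*

1. *$\mathbb K_{\mathcal C}$ is definable if and only if $\mathcal C$ contains all patterns.*
2. *$\mathbb K^{surj}_{\mathcal C}$ is definable if and only if, for some $1\le r\le\infty$, $\mathcal C$ consists of all patterns with at most $r$ values.*
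3. *$\mathbb K^{tot}_{\mathcal C}$ and $\mathbb K^{ts}_{\mathcal C}$ are always definable.*

*Proof.* *Positive cases.* In a functional frame, the points $x_i$ of $(E_n)$ lie in one flow, and the points $y_i$ lie in one flow. All the pairs mentioned in $(E_n)$ therefore come from a single function.

Hence the formulas $(Tot)_{n,j}$ define $\mathbb K^{tot}_{\mathcal C}$. For the classes in item 2, the formulas $(Surj)_{n,j}$ say that each function is onto a flow with at most $r$ points. Taking $r=\infty$ defines surjectivity, and combining this with $(Tot)_{n,j}$ defines $\mathbb K^{ts}_{\mathcal C}$.

*Negative cases.* We use the splitting behind the counterexamples of [6]. Suppose $f\colon A\rightharpoonup B$ is the union of functions $f_i$. Then the frame with the single function $f$ is a p-morphic image of the frame in which each $f_i$ leads from $A$ to its own copy of $B$. A definable class containing the second frame contains the first.

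Every pattern is a union of functions with one-point domains. This proves item 1.

For item 2, suppose $\mathcal C$ has a pattern with $m$ values. Then it contains a permutation $\sigma$ of length $m$. The pattern $\sigma\sigma\cdots\sigma$, with $n$ repetitions, is a union of $n$ surjective $\mathcal C$-functions, so definability puts it in $\mathcal C$. It has every pattern of length $n$ with at most $m$ values as a subpattern. ∎

## 4. Completeness

### 4.1 The axiomatic systems

Let $S_0$ be the least normal logic for $\Box,G,H$ containing
$$
p\to GPp,\qquad p\to HFp,\qquad Gp\to GGp,\qquad (PFp\vee FPp)\to(Pp\vee p\vee Fp).
$$

**Theorem 4.1 (Completeness).** *For every pattern class $\mathcal C$, the logic $\Lambda^{tot}_{\mathcal C}$ is the normal extension of $S_0$ by all $(Tot)_{n,j}$, and $\Lambda^{surj}_{\mathcal C}$ is its normal extension by all $(Surj)_{n,j}$.*

Soundness follows from Lemma 3.1, since links witness $(E_n)$.

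For completeness, let $(Z,\prec,R)$ be the canonical frame of the system. We use standard facts from [3]. By Sahlqvist's theorem, this frame satisfies every $(E_n)$. The relation $\prec$ is transitive, and comparability under its reflexive closure $\preceq$ is an equivalence relation. The Stone topology on $Z$ is compact and Hausdorff, and $\prec$ and $R$ are closed relations.

In this subsection $\Phi$ is the set of all formulas, so compatibility on $Z$ is the relation $R$. A *chronicle* is an order coloured by members of $Z$ in which $a<a'$ implies $c(a)\prec c(a')$.

**Lemma 4.2 (Amalgamation).** *Let $A,A'$ be chronicles with points $a,a'$ of the same colour. Then some chronicle extending $A$ admits a colour-preserving order embedding of $A'$ that sends $a'$ to $a$.*

*Proof.* All the colours involved are comparable, so $\preceq$ arranges them into a linearly ordered set of clusters. Either $\prec$ is universal on a cluster, or the cluster is a single colour $\gamma$ with $\gamma\not\prec\gamma$. A colour of the latter kind occurs at most once in each chronicle.

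In the disjoint union of $A$ and $A'$, identify $a$ with $a'$, and identify points that share a colour of the latter kind. Over each cluster the two orders have at most one common point, so they have a common linear extension. Concatenate these extensions in the order of the clusters. ∎

**Lemma 4.3 (Existence of links).** *Let $X$ be a chronicle, $x_0\in X$ and $c(x_0)Q\delta$. Then there are a chronicle $Y$ and a $\mathcal D$-map $g\colon X\to Y$ such that $c(g(x_0))=\delta$ and $c(x)\,Q\,c(g(x))$ for all $x$.*

*Proof.* Consider the compact space $Z^X\times2^{X\times X}$ of pairs $(\nu,\sqsubseteq)$. For finite $S\subseteq X$ containing $x_0$, let $C_S$ consist of the pairs with the following properties.

- On $S$, the relation $\sqsubseteq$ is a linear preorder whose quotient map is a $\mathcal D$-map.
- For $x,x'\in S$, we have $\nu(x)=\nu(x')$ if $x$ and $x'$ are equivalent, and $\nu(x)\prec\nu(x')$ if $x$ is strictly $\sqsubseteq$-below $x'$.
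- $\nu(x_0)=\delta$, and $c(x)Q\nu(x)$ for all $x\in S$.

Each $C_S$ is closed. It is nonempty by $(E_{|S|})$ and transitivity, and it shrinks as $S$ grows. So some pair lies in every $C_S$. Take for $Y$ the quotient of $X$ by its preorder, coloured by $\nu$. ∎

**Lemma 4.4.** *For every $d$, each chronicle extends to a $d$-good chronicle.*

*Proof.* If $F\psi\in c(a)$, choose $\delta\succ c(a)$ containing $\psi$, and amalgamate with the two-point chronicle coloured $c(a),\delta$. Treat $P\psi$ symmetrically. Carry this out for all existing points by transfinite recursion, taking unions at limits, and repeat for $\omega$ rounds. The result is coherent, which settles $d=0$.

Assume the statement for $d$. For any demand $(a,\psi)$ of a chronicle there is $\delta\ni\psi$ with $c(a)R\delta$.

*Total case.* Extend the given chronicle to a coherent $A$. For each demand, Lemma 4.3 gives a compatible link from $A$ to a chronicle $Y$ that sends $a$ to a point coloured $\delta$. Extend $Y$ to a $d$-good chronicle. The link survives this extension, so $A$ is $(d+1)$-good.

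*Surjective case.* Let $(a,\psi)$ be a demand of the current chronicle $A$. Extend a single point $b$ coloured $\delta$ to a $d$-good chronicle $A'$. Lemma 4.3 gives a $\mathcal D$-map $g\colon A'\to Y$ with $c(g(b))=c(a)$, whose converse is compatible. Amalgamate $Y$ with $A$, identifying $g(b)$ with $a$.

The demand now has a witness, and it keeps that witness in every further extension of $A$. Interleave these steps with the tense steps for $\omega$ rounds, as above. The union is $(d+1)$-good. ∎

*Proof of Theorem 4.1.* A consistent formula belongs to the colour of a one-point chronicle. By Lemmas 4.4 and 2.5 it is satisfiable in $\mathbb K$. ∎

### 4.2 Finite axiomatisability

Finite axiomatisability means finite generation as a normal logic.

Let $\iota_n=12\cdots n$. For permutations $\alpha$ and $\beta$, the sum $\alpha\oplus\beta$ places $\beta$ after and above $\alpha$, while $\alpha\ominus\beta$ places it after and below. The *complement* of a permutation reverses the order of its values.

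**Definition 4.5.** A pattern class consisting of permutations is *almost monotone* if it is finite, or if there are $k\ge1$ and sets $L,M$ of permutations of length $k$ such that one of the following holds.

- For all sufficiently large $n$, its members of length $n$ are exactly the permutations $\alpha\oplus\iota_{n-2k}\oplus\beta$ with $\alpha\in L$ and $\beta\in M$.
- For all sufficiently large $n$, they are exactly the complements of these permutations.

Thus disorder is confined to the two ends, and the two ends vary independently. The notion is invariant under taking inverses.

**Theorem 4.6.** *Suppose that $\mathcal D$ consists of permutations, as it always does in the surjective case. Then the logic of $\mathbb K$ is finitely axiomatisable if and only if $\mathcal D$ is almost monotone.*

*Proof.* ($\Leftarrow$) We find $n$ such that $(E_n)$ implies $(E_N)$ for all $N>n$, in every frame with $<$ transitive. The canonical frame for $S_0$ and the axioms of index at most $n$ then validates all the axioms, so all of them are derivable.

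If $\mathcal D$ is finite, take $n$ with $\mathcal D_n=\varnothing$. Then $(E_n)$ makes $(E_N)$ vacuous.

Otherwise, by symmetry, assume the first form in Definition 4.5. Take $n\ge2k+2$ such that it holds for all lengths from $n$ onwards. Let $x_1<\dots<x_N$ and $x_jQy$. We choose points $z_i$ with $x_iQz_i$ and $z_j=y$. To do so, we apply $(E_n)$ to subsequences containing the first $k$ and the last $k$ terms.

Suppose $k<j\le N-k$. If $i$ and $i+1$ both lie in this middle range and one of $z_i,z_{i+1}$ has been chosen, one application supplies the other, with $z_i<z_{i+1}$. This gives $z_{k+1}<\dots<z_{N-k}$. An application at $z_{k+1}$ supplies $z_1,\dots,z_k$ below it, arranged according to some $\alpha\in L$. An application at $z_{N-k}$ supplies the last $k$ points above it, arranged according to some $\beta\in M$.

If $j\le k$, a first application supplies $z_1,\dots,z_{k+1}$, and we continue upwards as before. The case $j>N-k$ is symmetric. In all cases the arrangement is $\alpha\oplus\iota_{N-2k}\oplus\beta\in\mathcal D$.

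($\Rightarrow$) Let $X,Y$ be finite linear orders and $Q\subseteq X\times Y$. A *solution on* $S\subseteq X$ is a $\mathcal D$-map $S\to Y$ whose graph is contained in $Q$. Call $Q$ *$n$-consistent* if each $(x,y)\in Q$ lies on a solution on $S$, for every $S\ni x$ with $|S|\le n$.

Regard the disjoint union of $X$ and $Y$ as a Kripke frame, with $R=Q$ or $R=Q^{-1}$ according to the case. It validates $S_0$. By Lemma 3.1, it validates the axioms of index at most $n$ exactly when $Q$ is $n$-consistent.

If the logic is finitely axiomatisable, then by Theorem 4.1 the axioms up to some index $n$ suffice. Consequently:

> $(*)$ In every $n$-consistent relation $Q\subseteq X\times Y$, each pair lies on a solution on all of $X$.

Lemma A.1 shows that $(*)$ forces $\mathcal D$ to be almost monotone. ∎

**Corollary 4.7.** *Over strict linear flows, neither the logic of surjective functions nor the logic of total injective functions is finitely axiomatisable.*

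For these two logics $\mathcal D$ is the class of all permutations, and the failure of $(*)$ is immediate: the full relation $[n+1]\times[n]$ is $n$-consistent but contains no injective map on $[n+1]$.

## 5. Decidability

**Theorem 5.1.** *There is an algorithm which, given a finite basis of a pattern class $\mathcal C$ and a formula $\varphi$, decides whether $\varphi\in\Lambda^{tot}_{\mathcal C}$ and whether $\varphi\in\Lambda^{surj}_{\mathcal C}$.*

Theorem 4.1 lets us enumerate the valid formulas. It remains to give each satisfiable formula a finite certificate that can be checked effectively.

### 5.1 Ideals of words

Fix a finite alphabet $\Gamma$. Subwords need not be contiguous. An *ideal* is a nonempty subword-closed set of words in which any two members are subwords of a third. An *atom* is a set $\{\gamma,\varepsilon\}$ with $\gamma\in\Gamma$, or a set $\Delta^*$ with $\varnothing\ne\Delta\subseteq\Gamma$. We use three known facts.

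**(F1)** Every subword-closed set is a finite union of products of atoms [1]. An ideal contained in a finite union of subword-closed sets is contained in one of them. Thus the ideals are exactly the products of atoms, and algorithms receive them in this form.

**(F2)** Every family of ideals has finitely many minimal members, and each member contains a minimal one. This is Higman's lemma [14] over the finite alphabet of atoms, because deleting atoms from a product gives a smaller ideal.

**(F3)** It is decidable whether a monadic second-order (MSO) sentence holds in some countable $\Gamma$-labelled linear order [15].

For a product $I$, let $I[n]$ be the word obtained by replacing each atom $\{\gamma,\varepsilon\}$ by $\gamma$, and each atom $\{\delta_1,\dots,\delta_l\}^*$ by $(\delta_1\cdots\delta_l)^n$. Then $I$ consists of the subwords of the words $I[n]$, $n\ge1$.

The finite subwords of a $\Gamma$-labelled linear order $A$ form an ideal, denoted $\operatorname{age}(A)$.

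**Lemma 5.2.** *From an ideal $I$ one can compute MSO sentences expressing $\operatorname{age}(A)\subseteq I$ and $I\subseteq\operatorname{age}(A)$.*

*Proof.* By Higman's lemma, $I$ is defined by finitely many forbidden subwords. They can be found by search, since equality of regular languages is decidable. This gives the first sentence.

For the second, let $u_1,\dots,u_r$ be nonempty words. We claim that $u_1\cdots u_r$ fails to occur in $A$ exactly when $A$ splits into consecutive, possibly empty, intervals
$$
A_1,Z_1,A_2,\dots,Z_{r-1},A_r\qquad(|Z_i|\le1)\tag{1}
$$
such that $u_i$ does not occur in $A_i$ for any $i$. By induction it suffices to take $r=2$.

Given such a splitting, an occurrence of $u_1$ ends after $A_1$, and an occurrence of $u_2$ begins before $A_2$. The first therefore cannot precede the second.

Conversely, suppose $u_1u_2$ does not occur. Let $A_1$ consist of the points $x$ such that $u_1$ does not occur in $(\leftarrow,x]$. Let $Z_1$ consist of the least remaining point, if there is one. Then $u_1$ does not occur in $A_1$, but it occurs before each point of $A_2$. So $u_2$ does not occur in $A_2$. This proves the claim.

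Now let $I=\alpha_1\cdots\alpha_r$; the empty product is trivial. Applying the claim to the words $I[n]$ shows that $I\not\subseteq\operatorname{age}(A)$ exactly when some splitting (1) has $\alpha_i\not\subseteq\operatorname{age}(A_i)$ for all $i$. It remains to express this condition for a single atom and an interval $B$.

For $\{\gamma,\varepsilon\}$ it says that $B$ omits $\gamma$. For $\Delta^*$ it says that $B$ splits into finitely many intervals, each of which is a singleton or omits a letter of $\Delta$. One direction is the claim applied to single letters. For the other, an occurrence of a high power of $\delta_1\cdots\delta_l$ would place its square inside one of those intervals.

This condition is expressible in MSO. Such a splitting is coded by the union of alternate intervals. Finiteness is expressible because a subset of a linear order is finite exactly when each of its nonempty subsets has a least and a greatest element. ∎

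### 5.2 Maps between ideals

From now on $\Phi$ is the set of subformulas of $\varphi$, and $\Gamma$ consists of the pairs $(\gamma,i)$ with $\gamma$ a type and $i\in\{0,1\}$. Given a coloured order $A$ and $a\in A$, label $a$ by $(c(a),1)$ and every other point $x$ by $(c(x),0)$. The resulting age is written $\operatorname{age}(A,a)$. It does not change under elementary extensions of $A$.

A pair of letters $((\gamma,i),(\delta,j))$ is *admissible* if $i\le j$ and, in addition, $(\gamma,\delta)$ is compatible in the total case, or $(\delta,\gamma)$ is compatible in the surjective case. A map between labelled orders is admissible if it is a $\mathcal D$-map and the letters of each point and its image form an admissible pair.

Write $u\leadsto J$ if the word $u$ has an admissible map into some word of $J$. The set of such words $u$ is subword-closed. Write $I\leadsto J$ if $u\leadsto J$ for all $u\in I$. This relation survives shrinking $I$ and enlarging $J$.

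**Lemma 5.3.** *Given ideals $I,J$ and a finite basis of $\mathcal D$, it is decidable whether $I\leadsto J$.*

*Proof.* Let $J=\beta_1\cdots\beta_s$. A *layout* of a word is a linear preorder $\sqsubseteq$ on its positions, together with a letter $\ell(x)\in\Gamma$ and a number $e(x)\in[s]$ for each position $x$, subject to the following conditions.

1. The quotient map of $\sqsubseteq$ has no pattern in the basis of $\mathcal D$.
2. Equivalent positions have the same $\ell$, and $x\sqsubseteq y$ implies $e(x)\le e(y)$.
3. $\ell(x)\in\beta_{e(x)}$. If $\beta_i$ is unstarred, all positions with $e(x)=i$ are equivalent.
4. The letter at $x$ and the letter $\ell(x)$ form an admissible pair.

A word $u$ has a layout exactly when $u\leadsto J$: the equivalence classes are the points of the image, and $e$ assigns them to the atoms of $J$. Thus $I\leadsto J$ if and only if every $I[n]$ has a layout.

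Choose $k\ge3$ bounding the lengths of the basis patterns. Being a layout can be checked on sets of at most $k$ positions.

Give a position of $I[n]$ the *index* $t$ if it lies in the $t$-th repetition of a starred atom. Positions from unstarred atoms have no index. For $T\subseteq[n]$, the positions with no index or with index in $T$ form a copy of $I[|T|]$, to which any layout restricts.

Let $h$ bound the number of layouts of $I[2]$. Compute $N$ such that every colouring of the pairs from $[N]$ with $h$ colours has a homogeneous set of size $k$ [16]. We show that if $I[N]$ has a layout, then so does every $I[n]$. This reduces the problem to a finite search.

Colour each pair of indices by the layout it induces on $I[2]$. A homogeneous set gives a layout of $I[k]$ in which all pairs induce the same layout $\tau$. Since $k\ge3$, some index is the second member of one pair and the first member of another. Hence the two restrictions of $\tau$ to $I[1]$ agree.

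For $n\ge k$ we may therefore define $\sqsubseteq,\ell,e$ on $I[n]$ by copying $\tau$ onto every pair of indices. Any $k$ positions involve at most $k$ indices, so they lie in a copy of the homogeneous layout of $I[k]$. The structure just defined is thus a layout. Smaller values of $n$ follow by restriction. ∎

**Lemma 5.4.** *If $\operatorname{age}(X,x)\leadsto\operatorname{age}(Y,y)$, then there is an admissible map from $(X,x)$ into $(Y^*,y)$ for some elementary extension $Y^*$ of $Y$. In particular, it sends $x$ to $y$.*

*Proof.* For each finite $S\subseteq X$ choose an admissible map $g_S\colon S\to Y$. Take an ultrafilter on the finite subsets of $X$ that contains every set $\{S: S\supseteq S_0\}$, and let $Y^*$ be the corresponding ultrapower. Let $g(z)$ be the class of $(g_S(z))_S$.

On a fixed finite set, $g$ has the same pattern and the same image letters as almost all $g_S$. Hence $g$ is admissible. ∎

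### 5.3 Certificates

A *rule* is a pair of ideals $(I,J)$ with $I\leadsto J$. It imposes a *source condition* on a pointed coloured order $(A,a)$ and a *target condition* on a second one, $(A',b)$:

| | Source condition | Target condition |
|---|---|---|
| Total case | $\operatorname{age}(A,a)\subseteq I$ | $J\subseteq\operatorname{age}(A',b)$ |
| Surjective case | $J\subseteq\operatorname{age}(A,a)$ | $\operatorname{age}(A',b)\subseteq I$ |

For a finite set $\mathcal R$ of rules, define classes $M_d=M_d(\mathcal R)$ of coloured orders. The class $M_0$ consists of the coherent orders.

Call a rule *$(d,\psi)$-available* if its target condition holds for some $(A',b)$ with $A'\in M_d$ and $\psi\in c(b)$. Then $M_{d+1}$ consists of the coherent orders $A$ such that, for each demand $(a,\psi)$, the pair $(A,a)$ satisfies the source condition of some $(d,\psi)$-available rule of $\mathcal R$.

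**Lemma 5.5.** *Each $M_d$ is the class of models of a first-order theory. It is also defined by an MSO sentence computable from $\Phi$, $\mathcal R$ and $d$.*

*Proof.* Coherence is first-order. Every source or target condition is a countable conjunction of first-order formulas, each stating that some word does or does not occur. A finite disjunction of such conjunctions is again equivalent to one, and universal quantification distributes over conjunction. This proves the first assertion.

For the second, use induction on $d$. By the first assertion and the Löwenheim–Skolem theorem, an available rule has a countable witness. By Lemma 5.2 and (F3), we can therefore compute the $(d,\psi)$-available rules. Lemma 5.2 then gives the sentence for $M_{d+1}$. ∎

**Lemma 5.6.** *Every member of $M_d$ has a $d$-good elementary extension.*

*Proof.* The case $d=0$ is trivial. Let $A\in M_{d+1}$. For a demand $(a,\psi)$, choose an available rule whose source condition holds at $(A,a)$, and a witness $(A',b)$ to its availability.

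*Total case.* We have $\operatorname{age}(A,a)\leadsto\operatorname{age}(A',b)$. Lemma 5.4 gives a compatible link containing $(a,b)$ from $A$ to an elementary extension of $A'$. That extension lies in $M_d$, so by induction it has a $d$-good extension. Thus $A$ itself is $(d+1)$-good.

*Surjective case.* Replace $A'$ by a $d$-good elementary extension. We still have $\operatorname{age}(A',b)\leadsto\operatorname{age}(A,a)$. Lemma 5.4 gives an elementary extension of $A$ in which the demand has a witness, and this witness persists in all further extensions.

Treat all demands of $A$ along an elementary chain, and repeat for $\omega$ rounds. Every stage lies in $M_{d+1}$ by Lemma 5.5, so the construction can continue. The union is $(d+1)$-good. ∎

**Lemma 5.7.** *For every model based on a frame of $\mathbb K$, there is a finite set $\mathcal R$ of rules such that all its flows, coloured by truth, belong to $M_d(\mathcal R)$ for every $d$.*

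*Proof.* For $\Diamond\psi\in\Phi$, let $\mathcal A_\psi$ be the family of ideals $\operatorname{age}(A',b)$, where $A'$ is a flow of the model and $\psi\in c(b)$. In each case we define $\mathcal R$ and argue by induction on $d$. The flows are coherent, so only the induction step needs proof.

*Total case.* By (F1), write $\bigcup\mathcal A_\psi$ as a finite union of ideals $J$. For each such $J$, write $\{u:u\leadsto J\}$ as a finite union of ideals $I$. Let $\mathcal R$ collect these pairs $(I,J)$ for all $\psi$.

Suppose that all flows lie in $M_d$, and let $(I,J)$ be a rule chosen for $\psi$. Any finitely many words of $J$ have a common superword in $J$, and that superword lies in a member of $\mathcal A_\psi$. By Lemma 5.5 and first-order compactness, the rule is $(d,\psi)$-available.

For a demand $(a,\psi)$ of a flow $A$, the model supplies $J'\in\mathcal A_\psi$ with $\operatorname{age}(A,a)\leadsto J'$. By (F1), $J'$ is contained in one of the chosen ideals $J$. Again by (F1), $\operatorname{age}(A,a)$ is contained in one of the corresponding ideals $I$. Hence $A\in M_{d+1}$.

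*Surjective case.* Let $I$ range over the minimal members of $\mathcal A_\psi$. For each $I$, let $J$ range over the minimal ideals with $I\leadsto J$. By (F2), this gives finitely many rules.

If all flows lie in $M_d$, the rules chosen for $\psi$ are $(d,\psi)$-available by the definition of $\mathcal A_\psi$. For a demand $(a,\psi)$ of a flow $A$, the model supplies $I'\in\mathcal A_\psi$ with $I'\leadsto\operatorname{age}(A,a)$. Take a minimal $I\subseteq I'$. Then $I\leadsto\operatorname{age}(A,a)$, so one of the corresponding ideals $J$ is contained in $\operatorname{age}(A,a)$. Hence $A\in M_{d+1}$. ∎

*Proof of Theorem 5.1.* Let $\varphi$ have depth $d$. By Lemmas 2.5, 5.6 and 5.7, it is satisfiable in $\mathbb K$ exactly when, for some finite set $\mathcal R$ of rules, it belongs to the type of a point of a member of $M_d(\mathcal R)$.

Enumerate the finite sets of pairs of ideals. Lemma 5.3 decides whether a given set consists of rules. Lemma 5.5, the Löwenheim–Skolem theorem and (F3) decide whether the required member of $M_d(\mathcal R)$ exists.

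In parallel, search for a derivation of $\neg\varphi$ in the system of Theorem 4.1, whose axioms are computable from the basis. Exactly one search succeeds. This decides satisfiability, and therefore validity. ∎

**Remark 5.8.** Reflexive linear flows with the strict reading $G^*,H^*$ of [6] behave exactly like strict linear flows, so all our results apply to them. Under the reflexive reading, $G\psi$ means $\psi\wedge G^*\psi$ and $H\psi$ means $\psi\wedge H^*\psi$. Theorem 5.1 therefore holds for that reading as well.

## 6. Totality and Surjectivity Together

Both constructions above enlarge one end of a link while keeping the other fixed. This is impossible for functions that must be total and surjective at once, and in that setting decidability can fail.

Let $\mathcal U$ be the class with basis $\{11,213,312\}$. Its members are the *unimodal* permutations, which first increase and then decrease.

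**Theorem 6.1.** *The logic $\Lambda^{ts}_{\mathcal U}$ of unimodal bijections is undecidable, even for formulas of depth $2$.*

*Proof.* It is undecidable whether a finite set of tiles, with horizontal and vertical matching relations $\mathsf h$ and $\mathsf v$, tiles $\mathbb N\times\mathbb N$ [2]. We reduce this problem to satisfiability.

Use a variable $m$ and variables $u_\tau,v_\tau$ for each tile $\tau$. Call these variables *marks*, and let $q$ be one further variable. Put $u=\bigvee_\tau u_\tau$ and $v=\bigvee_\tau v_\tau$. For a mark $\kappa$, let $\hat\kappa$ say that $\kappa$ is the only true mark. Define
$$
\begin{aligned}
\mathsf A\psi&=H\psi\wedge\psi\wedge G\psi, &
\mathsf N\psi&=\Diamond\big(Gq\wedge F(\psi\wedge H\neg q)\big),\\
\mathit{Keep}&=\mathsf A\bigvee_\kappa(\hat\kappa\wedge\Box\hat\kappa), &
\mathit{End}&=G\bot\wedge\Box G\bot\wedge\mathit{Keep},
\end{aligned}
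$$
$$
\begin{aligned}
\mathit{Hor}&=\mathsf A\bigwedge_\tau\Big((v_\tau\to\mathsf Nu_\tau)\wedge\big(u_\tau\to\bigvee_{\tau\,\mathsf h\,\sigma}\mathsf Nv_\sigma\big)\Big),\\
\mathit{Ver}&=\mathsf A\Big(\big((v\wedge Pu)\to\mathsf Nu\big)\wedge\bigwedge_\tau\big(u_\tau\to\bigvee_{\tau\,\mathsf v\,\sigma}\mathsf Nv_\sigma\big)\Big),\\
\varphi&=m\wedge Hu\wedge Pu\wedge Gv\wedge\mathit{Keep}\wedge\Diamond(\mathit{End}\wedge\mathit{Hor})\wedge\Diamond(\mathit{End}\wedge\mathit{Ver}).
\end{aligned}
$$

*From a model to a tiling.* A unimodal bijection that sends $t$ to a greatest element is increasing before $t$ and decreasing after $t$. Otherwise it would contain $213$ or $312$.

Let $\varphi$ hold at $t$. Let $U\ne\varnothing$ and $V$ be the parts of its flow before and after $t$. The last two conjuncts give mark-preserving bijections onto flows $B_1,B_2$, each sending $t$ to the last point. Pull their orders back to orders $<_1,<_2$. Both agree with $<$ on $U$ and reverse it on $V$.

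By $\mathit{End}$, each function leaving $B_i$ preserves marks and sends the last point to the last point. It is therefore an order isomorphism. Consequently, if $\psi$ is a disjunction of marks and $\mathsf N\psi$ holds at a point of $B_i$, that point has an immediate successor satisfying $\psi$. Indeed, in the witnessing copy, an intermediate point would satisfy both $q$ and $\neg q$.

By $\mathit{Hor}$, each point of $U$ has an immediate $<_1$-successor in $V$, and each point of $V$ has one in $U$. Two such steps lead from $x\in U$ to its immediate $<$-successor $s(x)$ in $U$. The tiles of $x$ and $s(x)$ match horizontally. Two steps lead from $y\in V$ to its immediate $<$-predecessor $s'(y)$ in $V$.

Let $k(y)\in U$ be the immediate $<_1$-successor of $y\in V$. Then $k$ preserves tiles. The points $y,\ k(y),\ s'(y),\ k(s'(y))$ are $<_1$-consecutive, so $k\circ s'=s\circ k$.

By $\mathit{Ver}$, each $x\in U$ has an immediate $<_2$-successor $g(x)\in V$, and their tiles match vertically. The next point lies in $U$, so it is $s(x)$, and it is followed by $g(s(x))$. Hence $g\circ s=s'\circ g$.

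Thus $h=k\circ g$ commutes with $s$, and the tiles of $x$ and $h(x)$ match vertically. Fix $x_0\in U$. Placing the tile of $s^ih^j(x_0)$ at $(i,j)$ gives a tiling.

*From a tiling to a model.* Order $\mathbb N\times\mathbb N$ row by row, comparing $j$ first and then $i$. If $\tau$ is the tile at $(i,j)$, introduce points $a_{ij}$ and $b_{ij}$ marked $u_\tau$ and $v_\tau$. Add a point $t$ marked $m$. Form three flows from copies of these points.

- The root flow lists the $a_{ij}$ in order, then $t$, then the $b_{ij}$ in reverse order.
- $B_1$ lists the pairs $b_{ij},a_{ij}$ in order, and then $t$.
- $B_2$ lists the $b_{i0}$ in order, then the pairs $a_{ij},b_{i,j+1}$ in order, and then $t$.

The natural bijections from the root to $B_1$ and $B_2$ are unimodal. For each point $z$ of $B_1$ or $B_2$, attach a fresh copy of its flow by the mark-preserving isomorphism, and make $q$ true in that copy exactly after $z$. Then $\mathsf N\psi$ holds at $z$ whenever its immediate successor satisfies the disjunction of marks $\psi$. It follows that $\varphi$ holds at $t$ in the root. ∎

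## 7. Conclusions and Future Work

The following table collects the results for a pattern class $\mathcal C$ over strict linear flows.

| Added condition | Definable | Complete axioms over $S_0$ | Decidable for finitely based $\mathcal C$ |
|---|---|---|---|
| Totality | Always | $(Tot)_{n,j}$ | Always |
| Surjectivity | Exactly when $\mathcal C$ at most bounds the number of values | $(Surj)_{n,j}$ | Always |
| Both | Always | Not treated here | Not always |

Totality and surjectivity are the two properties that [6] singles out as definable. They also govern the decision problem. Either one, together with any finite list of forbidden patterns, gives a decidable logic, whereas their conjunction need not.

Three questions remain open. First, our algorithm gives no complexity bound. Second, Theorem 4.6 does not cover total functions when $\mathcal C$ has non-injective patterns. Third, we do not know exactly which finitely based classes make $\Lambda^{ts}_{\mathcal C}$ decidable.

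## Appendix: Local Consistency and Almost Monotone Classes

**Lemma A.1.** *If a pattern class $\mathcal D$ of permutations satisfies $(*)$ for some $n$, then it is almost monotone.*

*Proof.* Assume that $\mathcal D$ is infinite. Property $(*)$ is preserved by reversing the positions, or the values, of all members of $\mathcal D$. We call the permutations obtained by these operations *mirror images*.

The *shift* of a pair of integers $(x,y)$ is $y-x$. Along an increasing map from an integer interval to the integers, the shift cannot decrease. In each check of $n$-consistency, $S$ denotes a set of at most $n$ points containing the first coordinate of the pair under consideration.

**Step 1. For some $m$, $\mathcal D$ omits $\theta_m=\iota_m\oplus21\oplus\iota_m$.**

Suppose not. Let $p=n+2$, $X=\{0,\dots,2p\}$ and $Y=[2p]$. Let $Q$ consist of the pairs in $X\times Y$ with $x\le p$ and shift in $\{0,1,2\}$, together with those with $x\ge p$ and shift in $\{-1,0,1\}$.

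Consider a pair $(x,y)$ of the first kind; the second kind is symmetric. Choose $z\notin S$ with $p+1<z\le2p$. The increasing bijection $X\setminus\{z\}\to Y$ lies in $Q$ and has shift $1$ before $z$. If $y=x+2$, exchange its values at $x$ and $x+1$. If $y=x$, exchange those at $x-1$ and $x$.

This gives a solution on $S$ through $(x,y)$, so $Q$ is $n$-consistent. But there is no injection $X\to Y$, contrary to $(*)$.

We record a consequence.

> $(\dagger)$ Let $g$ be a $\mathcal D$-map from a finite integer interval to the integers, with all shifts of absolute value at most $c$. Then every descent $g(j)>g(j+1)$ lies within distance $m(2c+1)+1$ of an end.

Otherwise $j$, $j+1$ and the points $j-i(2c+1)$ and $j+1+i(2c+1)$, for $i\in[m]$, would carry $\theta_m$.

**Step 2. For some $m$, $\mathcal D$ omits $1\ominus\iota_m$.**

Suppose not. Take a large odd $p>n$, and let $X=\{0,\dots,3p\}$ and $Y=[3p+2]$. Let $Q$ consist of

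- $(0,1)$ and $(0,3p+2)$;
- the pairs of shift $0$ or $2$ with $x\ge1$;
- the pairs of shift $1$ with $p<x\le2p$.

Shift $2$ together with $(0,1)$ is an increasing solution on $X$. Shift $0$ together with $(0,3p+2)$ is a solution of pattern $1\ominus\iota_{3p}$. For a remaining pair $(x,x+1)$, choose $z\in(p,2p]\setminus S$.

- If $z<x$, use $(0,1)$, shift $1$ on $(z,2p]$, and shift $2$ elsewhere.
- If $z>x$, use $(0,3p+2)$, shift $1$ on $(p,z)$, and shift $0$ elsewhere.

Both are solutions on $X\setminus\{z\}$. By $(*)$, some solution $g$ on $X$ has shift $1$ at a point $x\in(p,2p]$.

If $g(0)=1$, injectivity forces successively $g(1)=3$, $g(3)=5$, and so on up to $g(p)=p+2$. The shift then decreases between $p$ and $x$.

If $g(0)=3p+2$, injectivity forces shift $0$ at $3p,3p-2,\dots,2p+1$. The shift then decreases between $x$ and $2p+1$.

Either way $g$ has a descent in $[p,2p+1]$. For large $p$ this contradicts $(\dagger)$ on $[1,3p]$.

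By symmetry we may now fix $m\ge2$ such that $\mathcal D$ omits $\theta_m$, $1\ominus\iota_m$ and all their mirror images. Writing $\delta_m=m\cdots21$, these include $\iota_m\ominus1$, $1\oplus\delta_m$ and $\delta_m\oplus1$.

**Step 3. There is $k$ such that every sufficiently long $\sigma\in\mathcal D$, or its complement, has the form $\alpha\oplus\iota_r\oplus\beta$ with $\alpha,\beta$ of length $k$.**

By the Erdős–Szekeres theorem and symmetry, assume that $\sigma$ has an increasing subsequence of length greater than $2m^2+m$. Each entry of $\sigma$ forms an inversion with fewer than $2m$ of its terms, because $1\ominus\iota_m$ and $\iota_m\ominus1$ are omitted.

Suppose that $\sigma$ contained a copy of $\delta_m$. Some term of the increasing subsequence would lie outside this copy and form no inversion with any of its entries. That term would be before and below the whole copy, or after and above it. Both configurations are omitted, so $\sigma$ avoids $\delta_m$.

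By Erdős–Szekeres again, each entry has fewer than $m^2$ later smaller entries and fewer than $m^2$ earlier larger ones. Thus $|\sigma(i)-i|<m^2$ for all $i$. Every inversion therefore spans a distance less than $2m^2$, and it encloses a descent.

By $(\dagger)$, there is $k$, depending only on $m$, such that each inversion lies within the first $k$ or within the last $k$ positions. This gives the required form.

**Step 4. $\mathcal D$ does not contain both all increasing and all decreasing permutations.**

Suppose it does. Let $w=2n+4$, let $N$ be large, and take the integer intervals $X=[-N,N]$ and $Y=[-N-w,N+w]$. Let $Q$ consist of the pairs with $y=x$, those with $|x+y|\le w$, and those with $y=x+1$ and $x\le0$.

Pairs of the first two kinds lie on monotone solutions on $X$. Any other pair has $x\le-n-3$, so we may choose $z\in(x,0]\setminus S$. Shift $1$ before $z$ and shift $0$ after $z$ then give an increasing solution on $S$.

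By $(*)$, some solution $g$ on $X$ has $g(-w)=-w+1$. By Step 3 it is monotone on $[-w,w]$. If it increases there, then $g(w)\ge w+1$. If it decreases, then $g(-w+1)\le-w$. Neither is allowed by $Q$.

Taking complements if necessary, we may now assume that all sufficiently long members of $\mathcal D$ have the form $\alpha\oplus\iota_r\oplus\beta$ with $\alpha,\beta$ of length $k$. Let $E$ be the set of pairs $(\alpha,\beta)$ for which this permutation belongs to $\mathcal D$ for every $r$. There are finitely many pairs, and $\mathcal D$ is closed under subpatterns. So, at all sufficiently large lengths, the members of $\mathcal D$ are exactly those given by $E$.

**Step 5. $E$ is the product of its two projections.**

Let $\alpha$ belong to the first projection and $\beta$ to the second. Then $\alpha\oplus\iota_r$ and $\iota_r\oplus\beta$ lie in $\mathcal D$ for all $r$.

Take a large $N>n$. Let $X$ consist of a $k$-element block $K$, followed by $[N]$, followed by a $k$-element block $K'$. Choose maps with rational values as follows:

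- $a\colon K\to(-\infty,0)$ of pattern $\alpha$, and an increasing $a'\colon K\to(1,2)$;
- $b\colon K'\to(N+1,\infty)$ of pattern $\beta$, and an increasing $b'\colon K'\to(N-1,N)$.

Let $Q$ consist of their graphs and the pairs of shift $-1$, $0$ or $1$ over $[N]$. Let $Y$ be the set of values used.

One solution on $X$ uses $a'$, shift $1$ and $b$. Another uses $a$, shift $-1$ and $b'$. For a remaining pair $(x,x)$, choose $z\in[N]\setminus S$.

- If $z<x$, use $a'$, shift $1$ before $z$, shift $0$ after $z$, and $b$.
- If $z>x$, use $a$, shift $0$ before $z$, shift $-1$ after $z$, and $b'$.

Both are solutions on $X\setminus\{z\}$, so $Q$ is $n$-consistent. By $(*)$, some solution $g$ on $X$ has $g(1)=1$. Its pattern is $\alpha'\oplus\iota_N\oplus\beta'$ for some $(\alpha',\beta')\in E$.

The values of $g$ on $K$ are therefore below $1$, and its values on $K'$ are above $g(N)\ge N$. This forces $g=a$ on $K$ and $g=b$ on $K'$. Hence $(\alpha,\beta)\in E$, and $\mathcal D$ is almost monotone. ∎
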